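# Global Convergence of Barlow Twins at Any Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for self-supervised neural networks are usually obtained by making the network so wide that it acts as a kernel machine. We show that the unnormalized Barlow Twins loss does not need width. Consider any real analytic network with a linear last layer, and let the two views be independent augmentations of a common sample. We prove that gradient flow converges exponentially fast to a global minimum from almost every initialization. This holds for every width, depth, embedding dimension and redundancy weight, with no assumption on the initial loss or on the neural tangent kernel. Behind the result lies a more general fact: a property that holds for almost all weights, and is unaffected by linear changes of the embedding coordinates, almost surely still holds at the end of training. In particular, no layer loses rank. We also characterize the distributions of positive pairs for which such a guarantee is possible, and we find the limiting law of the generalization error.

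## 1 INTRODUCTION

Non-contrastive self-supervised learning (SSL) trains a network to give similar embeddings to two augmented views of an input. A constant network does this perfectly, so every method needs a device against collapse. Barlow Twins (Zbontar et al., 2021) asks the cross-correlation matrix of the two embeddings to be the identity. Collapsed networks are then not optimal. They remain critical points of the loss, however, and the loss alone does not tell us whether training ends at one of them.

Fleissner, Anil and Ghoshdastidar (2025) answer this question in the kernel regime. For the unnormalized loss, they prove that a sufficiently wide two-layer network reaches any small loss while its neural tangent kernel (NTK) barely moves. They assume a positive definite kernel matrix and an initial loss below one, and they leave open both deeper architectures and the removal of the assumption on the loss. That assumption is substantial: every collapsed network has loss at least one, so it excludes collapse from the start.

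We prove that convergence is a property of the loss and does not depend on the kernel regime. **For every analytic architecture with a linear last layer, gradient flow on the unnormalized Barlow Twins loss, averaged over independent augmentations, almost surely converges to a global minimum.** The theorem covers multilayer perceptrons, convolutional and residual networks, and transformers, with activations such as tanh or GELU. The network may be narrow, and its features may change arbitrarily. Nothing comparable holds for the squared error, where even wide smooth networks have suboptimal local minima (Ding et al., 2022).

The proof starts from an identity that Fleissner et al. use to bound the growth of the output weights. In matrix form, it holds for all architectures and bounds the gradient from below. Two obstacles remain. The loss is not coercive in the weights, so they could escape to infinity. The collapsed critical points can also be arbitrarily degenerate, so the theory of strict saddles does not rule them out. We handle the first obstacle with a one-sided Łojasiewicz inequality, and the second by showing that training avoids every null set that is invariant under linear maps of the embedding.

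Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main results, and Section 5 explains the argument in the simplest case. Section 6 draws consequences for minimal width, hidden layers and generalization. Section 7 shows which assumptions cannot be dropped. Complete proofs are in the appendices.

## 2 RELATED WORK

The closest work is that of Fleissner et al. (2025), described above. The unnormalized loss was studied earlier by Simon et al. (2023), who solve its dynamics for linearized networks with aligned initialization. Anil et al. (2024) control the NTK of contrastive models over a bounded time horizon. Collapse has mostly been analyzed in linear or otherwise simplified models (Tian et al., 2021; Jing et al., 2022; Ziyin et al., 2023; Yao et al., 2026). Esser et al. (2025) survey the area and ask how the architecture affects the dynamics. We know of no earlier global convergence theorem for an SSL loss that leaves the size and structure of a nonlinear network unrestricted.

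In supervised learning, global convergence is typically proved at large or infinite width (Jacot et al., 2018; Chizat and Bach, 2018; Liu et al., 2022). Strict saddles are avoided almost surely (Lee et al., 2016), but non-strict saddles occur already in deep linear networks (Bah et al., 2022). Achour et al. (2025) show that some of them are avoided by blowing up the flow around the saddle. Our Lemma A.4 uses this idea. Their theorem asks for isolated critical points after the blow-up, which is not available here.

When the off-diagonal terms of the loss have weight below one, its minimizers of a given rank are equal-norm tight frames. Our classification of them adapts the argument of Benedetto and Fickus (2003), and Caine et al. (2025) study a closely related energy. The singular role of orthogonally decomposable frames is known from Dykema and Strawn (2006). The Łojasiewicz exponent $3/4$ is familiar from moment maps (Neeman, 1985). We prove the versions of these facts that we need.

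## 3 FORMAL SETUP

Positive pairs $(x,x^+)$ follow a compactly supported distribution on $\mathbb R^d\times\mathbb R^d$. The network is

$$f(x;\theta)=W\,h(x;v),\qquad W\in\mathbb R^{K\times M},\qquad \theta=(W,v)\in\mathbb R^p .$$

The backbone $h$ is any $C^\infty$ map of $(x,v)$ into $\mathbb R^M$. We call it *analytic* if it is real analytic. This is true of every composition of affine layers, convolutions, skip connections, average pooling, softmax attention, layer normalization with a positive stabilizer, and analytic activations. Constant factors such as $1/\sqrt M$ and layerwise learning rates can be absorbed into $h$. An output bias is a constant coordinate of $h$.

The cross-moment matrices of the backbone and of the embedding are

$$\Gamma(v)=\tfrac12\,\mathbb E\big[h(x;v)h(x^+;v)^\top+h(x^+;v)h(x;v)^\top\big],\qquad C(\theta)=W\Gamma(v)W^\top .$$

Since the support is compact, $\Gamma$ is smooth, and it is analytic if $h$ is. For a redundancy weight $\lambda>0$, the loss is $\mathcal L(\theta)=\ell(C(\theta))$, where

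$$\ell(C)=\|C-I\|_\lambda^2:=\sum_i (C_{ii}-1)^2+\lambda\sum_{i\ne j}C_{ij}^2 .$$

Simon et al. (2023) and Fleissner et al. (2025) take $\lambda=1$. All weights are trained by gradient flow, $\dot\theta=-\nabla\mathcal L(\theta)$. We write $\underline\lambda=\min(1,\lambda)$. Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. "Almost every" refers to Lebesgue measure, so it covers every initialization with a density.

**Definition 3.1. (Semidefinite pairs)** The pair distribution is *semidefinite* if $\mathbb E[\psi(x)\psi(x^+)]\ge0$ for every continuous $\psi:\mathbb R^d\to\mathbb R$.

In that case $\Gamma\succeq0$ and $C\succeq0$. The condition holds in the standard model of augmentations (HaoChen et al., 2021), where $x$ and $x^+$ are independent draws from the same law given a sample $\bar x$. Indeed, the expectation then equals $\mathbb E\big[\mathbb E[\psi(x)\mid\bar x]^2\big]$. The sample may come from a population or from a finite training set, and the views may come from a finite pool. A fixed list of pairs of distinct points is not semidefinite. We return to that case in Sections 6 and 7.

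The gradient of $\ell$ is $G(C)=2\big(\lambda C+(1-\lambda)\operatorname{Diag}(C)-I\big)$, and $\nabla_W\mathcal L=2G(C)W\Gamma$. Multiplying by $W^\top$ removes the backbone:

$$\nabla_W\mathcal L\;W^\top=2\,G(C)\,C,\qquad\text{so}\qquad 2\|G(C)C\|\le\|W\|_2\,\|\nabla\mathcal L\|. \tag{1}$$

For $\lambda=1$, the trace of (1) is the identity $\frac{d}{dt}\|W\|^2=8\operatorname{tr}((I-C)C)$ of Fleissner et al. (2025).

## 4 MAIN RESULT

We establish two statements, neither of which needs analyticity.

1. The weights converge from every initialization.
2. From almost every initialization, their limit is as generic as a randomly initialized network.

**Theorem 4.1. (Every trajectory converges)** *Let the pairs be semidefinite. For every $\theta_0$, gradient flow exists for all time, has finite length, and converges to a critical point $\theta_\infty$.*

See Appendix A.2. The meaning of "generic" in the second statement is as follows.

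**Definition 4.2. (Invariant sets)** An invertible matrix $P\in\mathbb R^{K\times K}$ acts on the weights by $P\cdot(W,v)=(PW,v)$. A set $\mathcal Z\subset\mathbb R^p$ is *invariant* if $P\cdot\mathcal Z=\mathcal Z$ for all such $P$.

**Theorem 4.3. (Training avoids invariant null sets)** *Let the pairs be semidefinite, and let $\mathcal Z$ be an invariant set of measure zero. For almost every $\theta_0$:*

1. *$\theta_\infty\notin\mathcal Z$.*
2. *$C(\theta_\infty)$ minimizes $\ell$ among the positive semidefinite matrices of at most its rank.*
3. *$\|\theta(t)-\theta_\infty\|\le c_1e^{-c_2t}$ for constants $c_1,c_2>0$ that depend on $\theta_0$.*

Appendices A.3 to A.7 contain the proof. Our main theorem follows. Let

$$r_*=\max_\theta\operatorname{rank}C(\theta)=\min\big(K,\ \max_v\operatorname{rank}\Gamma(v)\big)$$

be the largest rank that the architecture can express.

**Theorem 4.4. (Global convergence for every architecture)** *Let the pairs be semidefinite, the backbone analytic, and $\lambda>0$. From almost every initialization, gradient flow converges exponentially fast to a global minimizer of $\mathcal L$. The final loss is*

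$$\frac{\lambda K\,(K-r_*)}{\lambda K+(1-\lambda)r_*}\quad\text{if }\lambda\le1,\qquad\qquad K-r_*\quad\text{if }\lambda\ge1 .$$

*In particular, if $\Gamma(v)$ has rank at least $K$ for a single $v$, then $C(\theta(t))\to I$ almost surely.*

*Proof.* The set $\mathcal Z=\{\theta:\operatorname{rank}C(\theta)<r_*\}$ is invariant, because $C(P\cdot\theta)=PC(\theta)P^\top$. It lies in the zero set of a minor of $C$ that is analytic and not identically zero, so it is null. By Theorem 4.3, $C(\theta_\infty)$ almost surely minimizes $\ell$ among all positive semidefinite matrices of rank at most $r_*$. These include every $C(\theta)$. Lemma A.2 gives the value. ∎

**Remark 4.5. (Smooth backbones)** Analyticity was used only to show that $\mathcal Z$ is null. The theorem therefore holds for every smooth backbone for which $C$ almost surely has rank $r_*$ at initialization.

**Remark 4.6. (The exceptional set)** A full-rank initialization is not enough. Take $K=M=2$, $\lambda=1$ and $\Gamma(v)=\operatorname{diag}(e^{2v},v^4)$. The point $W=I$, $v=0$ is critical and collapsed. Its Hessian is positive semidefinite of rank one, so it is not a strict saddle. Its stable curve is transverse to $\{v=0\}$ and hence contains networks with $C\succ0$.

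## 5 PROOF SKETCH FOR THE UNWEIGHTED LOSS

Let $\lambda=1$, and let $c_1\ge\dots\ge c_K\ge0$ be the eigenvalues of $C$. By (1), every critical point satisfies $C^2=C$. The critical values are therefore among $0,1,\dots,K$, and the condition $\mathcal L(0)<1$ says that training starts below all the nonzero ones. Near a projection of rank $r$,

$$\mathcal L-(K-r)=\sum_{k\le r}(1-c_k)^2-\sum_{k>r}c_k(2-c_k). \tag{2}$$

The second sum depends on the backbone in a way that we cannot control, but we know its sign.

**Convergence.** A trajectory approaches its limiting loss from above, so an upper bound on (2) is enough. Dropping the second sum and using (1) gives

$$\mathcal L-(K-r)\le\|W\|_2^2\,\|\nabla\mathcal L\|^2 .$$

This bounds the length of the trajectory, measured relative to $\|W\|_2$. Since $\|W\|_2$ grows no faster than the length, both stay bounded.

**Genericity.** Consider a limit that is not a strict saddle. The first sum in (2) gives $r(r+1)/2$ contracting directions, and the other directions form a center manifold. The remaining term of (2) is nonpositive, so a trajectory cannot descend to the limit along that manifold. It must arrive along a contracting fiber, and the base point of that fiber is the limit.

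Now the orbits $\{P\cdot\theta\}$ are transverse to the center manifold. An invariant null set therefore meets the center manifold in a null subset, and the fibers over that subset have measure zero.

**Other weights.** For $\lambda<1$, the analogue of the first sum can itself be degenerate. Trajectories may then approach a limit along the center manifold at the rate $t^{-1/2}$. After a rescaling by $\sqrt t$, such trajectories converge to unstable equilibria, and a dimension count shows that they form a null set.

## 6 IMPLICATIONS FOR COLLAPSE AND GENERALIZATION

**Minimal width.** Zero loss needs $M\ge K$. For the two-layer networks of Fleissner et al. (2025), this is also enough.

**Corollary 6.1. (Width $K$ suffices)** *Let the pairs be semidefinite and $f(x)=M^{-1/2}\sum_m w_m\phi(v_m^\top x)$ with $\phi$ analytic. If zero loss is attainable at some width, then gradient flow almost surely converges to zero loss at every width $M\ge K$.*

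*Proof.* A positive semidefinite matrix $\Gamma$ of rank at least $K$ has an invertible $K\times K$ principal submatrix. The corresponding $K$ neurons show that $r_*=K$ at every width $M\ge K$. ∎

**Hidden layers.** Downstream tasks use the backbone, on which the loss places no direct constraint.

**Corollary 6.2. (No layer loses rank)** *Let the pairs be semidefinite and let $\theta_0$ have a density. Then the trained backbone weights $v_\infty$ have a density. In particular, the covariance matrix of every analytic hidden layer almost surely has the largest rank that any choice of weights can give it.*

*Proof.* Apply Theorem 4.3 to $\mathbb R^{K\times M}\times Z$ for a null set $Z$ of backbone weights. An analytic matrix function has maximal rank outside a null set. ∎

**Fixed pairs, finite steps and generalization.** Below the lowest collapsed level, semidefiniteness is unnecessary and the constants are explicit.

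**Lemma 6.3. (Small initial loss)** *Take any pair distribution and any backbone. Suppose $\mathcal L(0)\le\underline\lambda(1-c)^2$ with $c\in(0,1]$, and put $R=\|W_0\|_2\exp\big(\sqrt{\mathcal L(0)/\underline\lambda}\,/(2c)\big)$. Then the trajectory has length at most $R-\|W_0\|_2$, and*

$$\mathcal L(t)\le\mathcal L(0)\exp\big(-16\,\underline\lambda\,c^2\,t/R^2\big).$$

For $\lambda=1$, the assumption $\mathcal L(0)<1$ of Fleissner et al. thus gives convergence on fixed pairs at any width and depth, with no condition on the NTK. Unlike theirs, this rate is not uniform in the width. For large samples, the assumption on the loss can be removed too.

**Theorem 6.4. (Gradient descent and generalization)** *In the setting of Theorem 4.4, let $r_*=K$. The following hold for almost every $\theta_0$.*

1. *For all sufficiently small step sizes, gradient descent from $\theta_0$ converges linearly to zero loss.*
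2. *Let $\widehat{\mathcal L}_N$ be the loss on $N$ independently drawn pairs. Almost surely, for all large $N$, gradient flow on $\widehat{\mathcal L}_N$ from $\theta_0$ converges to a point $\hat\theta_N$ with $\widehat{\mathcal L}_N(\hat\theta_N)=0$, and $\hat\theta_N\to\theta_\infty$.*
3. *The rescaled population loss $N\mathcal L(\hat\theta_N)$ converges in law to $\|\mathcal G\|_\lambda^2$. Here $\mathcal G$ is the centered Gaussian matrix with the covariance of $\frac12\big(f(x)f(x^+)^\top+f(x^+)f(x)^\top\big)$ at $\theta_\infty$.*

Both results are proved in Appendix B. The limit law involves only moments of the learned embedding. It does not contain the number of parameters, the norm of the weights, or a linearization error.

## 7 COUNTEREXAMPLES

Semidefiniteness is exactly what an architecture-free guarantee requires.

**Theorem 7.1. (Characterization of the pair distributions)** *Suppose some continuous embedding $\mathbb R^d\to\mathbb R^K$ has zero loss. Gradient flow converges to a global minimum for every analytic backbone and almost every initialization if and only if the pairs are semidefinite. If they are not, there is a polynomial backbone that can attain zero loss but converges to $f\equiv0$ from an open set of initializations.*

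A fixed list of pairs made of $2N$ distinct points is never semidefinite: take $\psi=1$ on the first views and $\psi=-1$ on the second. Resampling the augmentations thus changes what can be guaranteed.

The original Barlow Twins loss also divides $C_{ij}$ by the standard deviations of $f_i$ and $f_j$. For that loss, no theorem of this generality exists.

**Lemma 7.2. (Normalizing the output can create collapse)** *For every $\lambda>0$, there are semidefinite pairs and a polynomial backbone with $K=2$ for which the normalized loss can be zero, yet gradient flow on it converges to an embedding of rank one from an open set of initializations.*

Appendix C gives both constructions.

## 8 DISCUSSION

We have shown that the unnormalized Barlow Twins loss trains every analytic network to global optimality, and that it does so without changing any generic property of the backbone. Several questions remain.

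**Training time.** The constants in Theorems 4.4 and 6.4 depend on the initialization. By Remark 4.6, the training time is unbounded even over bounded sets of full-rank networks. High-probability bounds for specific architectures would need a quantitative form of Theorem 4.3.

**ReLU networks.** Our proof needs smoothness. The conclusion itself can fail for ReLU, since all units may be inactive on the data for an open set of weights. We do not know whether rank loss on open sets is the only obstruction.

**Quality of the representation.** The theorem does not say which global minimizer is selected. Corollary 6.2 concerns exact rank and allows small eigenvalues in hidden layers. Theorem 4.3 also has a negative consequence. Exact invariance to augmentations defines an invariant set, so a network almost surely does not learn it if that set is null.

**Conclusion.** Infinite width remains a valuable way to describe what Barlow Twins learns. For the loss studied here, it is not needed to explain why training succeeds.

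---

# Supplementary Materials

## A PROOFS FROM SECTION 4

The pairs are semidefinite throughout this appendix. The symbols $\lesssim$ and $\asymp$ hide positive constants that are uniform near the point under study. A critical point is *second order* if its Hessian is positive semidefinite. Appendix D states the classical results that we use.

### A.1 The loss near a stationary matrix

Let $\mathcal M_r$ be the analytic manifold of positive semidefinite $K\times K$ matrices of rank $r$, and let $\ell_r$ be the restriction of $\ell$ to it. The tangent space at $A$ is $\{SA+AS^\top:S\in\mathbb R^{K\times K}\}$, and

$$d\ell_r(A)[SA+AS^\top]=2\langle G(A)A,S\rangle .$$

Hence $\|\nabla\ell_r(A)\|\asymp\|G(A)A\|$ locally. Call $C_*\succeq0$ *stationary* if $G(C_*)C_*=0$. By (1), $C(\theta)$ is stationary at every critical point of $\mathcal L$.

Let $C_*$ be stationary of rank $r$. For $C\succeq0$ near $C_*$, write $C=A+\Xi$, where $A\in\mathcal M_r$ is the spectral part that belongs to the $r$ largest eigenvalues. Because of the spectral gap, $A$ is a smooth function of $C$.

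**Lemma A.1. (Collapsed directions lower the loss)** *For $C\succeq0$ near $C_*$,*

$$\ell(A)-\ell(C)\asymp\operatorname{tr}\Xi\ge0 .$$

*If $\ell_r$ satisfies the Łojasiewicz inequality at $C_*$ with exponent $\sigma$, then also*

$$\big(\ell(C)-\ell(C_*)\big)_+^{\sigma}\lesssim\|G(C)C\|. \tag{3}$$

*Proof.* The $i$-th diagonal entry of $G(C_*)C_*=0$ reads

$$(C_{*,ii}-1)C_{*,ii}+\lambda\sum_{j\ne i}C_{*,ij}^2=0,$$

so $C_{*,ii}\in[0,1]$. For a unit vector $u\in\ker C_*$ it follows that

$$\tfrac12u^\top G(C_*)u=(1-\lambda)\sum_iC_{*,ii}u_i^2-1\le-\underline\lambda .$$

By continuity, $u^\top G(A)u$ and $u^\top G(C)u$ are at most $-\underline\lambda$ for unit vectors $u\in\ker A$. The matrix $\Xi\succeq0$ has its range in $\ker A$. The first claim now follows from

$$\ell(C)=\ell(A)+\langle G(A),\Xi\rangle+\|\Xi\|_\lambda^2 .$$

Multiplying $G(C)C$ on the right by the projection onto $\ker A$ gives

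$$\|G(C)C\|\ge\|G(C)\Xi\|\ge\underline\lambda\|\Xi\| .$$

The map $C\mapsto G(C)C$ is locally Lipschitz, so $\|G(A)A\|\le\|G(C)C\|+O(\|\Xi\|)\lesssim\|G(C)C\|$. Since $\ell(C)\le\ell(A)$, we conclude that

$$(\ell(C)-\ell(C_*))_+^\sigma\le|\ell_r(A)-\ell_r(C_*)|^\sigma\lesssim\|G(A)A\|\lesssim\|G(C)C\|. \qquad∎$$

### A.2 Proof of Theorem 4.1

Since $\int\|\dot\theta\|^2dt\le\mathcal L(0)$, we have $\|\theta(t)-\theta_0\|^2\le t\mathcal L(0)$. The flow therefore exists for all time. Let $\mathcal L_\infty=\lim\mathcal L(t)$. If this value is reached in finite time, the trajectory is constant, so assume that it is not.

As $\ell$ is coercive, $C(t)$ approaches the compact set $\{C\succeq0:\ell(C)=\mathcal L_\infty\}$. Near each stationary point of this set, (3) holds with some $\sigma<1$ by Lemma D.1. Near every other point it holds trivially. By compactness and (1), there are $\sigma<1$, $c>0$ and $t_0$ with

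$$c\,(\mathcal L-\mathcal L_\infty)^\sigma\le\|W\|_2\,\|\nabla\mathcal L\|\qquad(t\ge t_0).$$

Put $R(t)=1+\|W(t_0)\|_2+\int_{t_0}^t\|\dot\theta\|$, so that $\|W(t)\|_2\le R(t)$. Then

$$-\frac{d}{dt}(\mathcal L-\mathcal L_\infty)^{1-\sigma}=\frac{(1-\sigma)\|\nabla\mathcal L\|^2}{(\mathcal L-\mathcal L_\infty)^{\sigma}}\ge c(1-\sigma)\frac{\dot R}{R}.$$

Integration shows that $\log R$ is bounded. The trajectory thus has finite length and converges. Its limit is necessarily a critical point. ∎

### A.3 Quartic forms

Let $q$ be a second-order critical point of a smooth function $F$. Write $H$ for the Hessian, $E=\ker H$, and $F_3,F_4$ for the cubic and quartic Taylor terms. Suppose that $F_3$ vanishes on $E$, as it does at a local minimum. Then $\nabla F_3(\xi)\perp E$ for $\xi\in E$. Along a curve $c(\epsilon)=q+\epsilon\xi+\epsilon^2\eta+O(\epsilon^3)$ with $\xi\in E$,

$$\lim_{\epsilon\to0}\frac{F(c(\epsilon))-F(q)}{\epsilon^4}=F_4(\xi)+\langle\nabla F_3(\xi),\eta\rangle+\tfrac12\eta^\top H\eta .$$

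The *quartic form* $Q_F(\xi)$ is the minimum of this limit over all such curves. It is attained exactly when $H\eta+\nabla F_3(\xi)=0$. Thus $Q_F$ is a homogeneous quartic polynomial on $E$, and it does not depend on coordinates.

We call a quartic form $Q$ *unstable* if $\nabla^2Q(\xi)$ has a negative eigenvalue whenever $Q(\xi)>0$. The zero form is unstable in this sense. We need two facts.

**(Q1)** *If $\Psi$ is a submersion, then $Q_{F\circ\Psi}=Q_F\circ d\Psi$. In particular, one form is unstable if and only if the other is.* This holds because curves can be lifted through $\Psi$ with any compatible initial velocity.

**(Q2)** *Let $\mathcal W$ be a $C^5$ submanifold through $q$ with tangent space $E$ at $q$, and let $\nabla F$ be everywhere tangent to $\mathcal W$. Then the Taylor expansion of $F|_{\mathcal W}-F(q)$ has no terms of degree below four, and its quartic term is $Q_F$.* Indeed, along a curve in $\mathcal W$, the vector

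$$H\eta+\nabla F_3(\xi)=\lim_{\epsilon\to0}\epsilon^{-2}\nabla F(c(\epsilon))$$

lies in $E$ and is orthogonal to $E$. It vanishes, so the curve attains the minimum.

### A.4 The loss on matrices of fixed rank

**Lemma A.2. (Second-order points of $\ell_r$)** *Let $A$ be a second-order critical point of $\ell_r$. Then:*

1. *$A$ minimizes $\ell$ among the positive semidefinite matrices of rank at most $r$. The minimum is the value in Theorem 4.4, with $r$ in place of $r_*$.*
2. *$\ell_r$ satisfies the Łojasiewicz inequality at $A$ with exponent $3/4$.*
3. *The quartic form of $\ell_r$ at $A$ is unstable.*

*Proof.* At a nondegenerate minimum, the second and third claims are immediate. This settles $r=0$. It also settles $r=K$, where $G(A)=0$ forces $A=I$. Let $0<r<K$.

**The case $\lambda>1$.** Under orthogonal conjugation, $\ell$ equals a constant minus $(\lambda-1)\sum_iA_{ii}^2$. A rotation by the angle $\varphi$ in the $(i,j)$ plane turns this sum into

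$$\text{const}+\tfrac12\big((A_{ii}-A_{jj})\cos2\varphi+2A_{ij}\sin2\varphi\big)^2 .$$

At $\varphi=0$, the first derivative must vanish and the second must be nonpositive. This forces $A_{ij}=0$. So $A$ is diagonal, and by stationarity we may assume $A=\operatorname{diag}(I_r,0)$. Its loss $K-r$ is minimal, because $\ell(C)\ge\|C-I\|^2\ge K-r$ whenever $C$ has rank at most $r$. The minimum is nondegenerate, since

$$\ell\begin{pmatrix}I+S&Y^\top\\Y&Y(I+S)^{-1}Y^\top\end{pmatrix}=K-r+\|S\|_\lambda^2+2(\lambda-1)\|Y\|^2+O\big(\|(S,Y)\|^3\big).$$

**The case $\lambda\le1$.** The map $U\mapsto UU^\top$ is a submersion from the $K\times r$ matrices of rank $r$ onto $\mathcal M_r$. By (Q1), it is enough to study $\mathcal E(U)=\ell(UU^\top)$. Let $u_i$ be the rows of $U$, and put

$$\alpha=\frac{K}{\lambda K+(1-\lambda)r},\qquad\beta=\frac{r}{\lambda K+(1-\lambda)r}.$$

Then $\lambda\alpha+(1-\lambda)\beta=1$ and $r\alpha=K\beta$. Completing squares gives

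$$\mathcal E(U)=K-2\|U\|^2+\lambda\|U^\top U\|^2+(1-\lambda)\sum_i\|u_i\|^4=K(1-\beta)+\|m(U)\|^2,$$

where

$$m(U)=\Big(\sqrt\lambda\,(U^\top U-\alpha I),\ \sqrt{1-\lambda}\,\big(\|u_i\|^2-\beta\big)_i\Big).$$

If $\lambda=1$, stationarity says that $A$ is a projection, so $m(U)=0$. The map $U\mapsto U^\top U$ is a submersion onto the symmetric matrices there. This gives the exponent $1/2$, hence also $3/4$, and $Q_{\mathcal E}=0$. From now on let $\lambda<1$.

**Part 1.** Write $\Sigma=U^\top U$. Criticality means

$$\lambda\Sigma u_i+(1-\lambda)\|u_i\|^2u_i=u_i\qquad\text{for all }i.$$

Every nonzero row is therefore an eigenvector of $\Sigma$. The rows with eigenvalue $s$ span the corresponding eigenspace and have squared norm $b(s)=(1-\lambda s)/(1-\lambda)$. Moreover $0<b(s)\le s$, because $\Sigma\succeq u_iu_i^\top$.

Let $s$ be the smallest eigenvalue and $e$ a unit eigenvector for it. Suppose $c\in\mathbb R^K$ satisfies $U^\top c=0$ and $c_i\langle u_i,e\rangle=0$ for all $i$. Then

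$$\mathcal E(U+\epsilon ce^\top)-\mathcal E(U)=2(1-\lambda)\,\epsilon^2\sum_ic_i^2\big(\|u_i\|^2-b(s)\big)+O(\epsilon^4).$$

If some $u_i=0$, the $i$-th basis vector is an admissible $c$ and gives negative curvature.

If $\Sigma$ has an eigenvalue $s'>s$, then $b(s')<b(s)\le s<s'$. Taking the trace of $\Sigma$ on that eigenspace shows that it contains more rows than its dimension. A linear dependence among these rows is an admissible $c$ and again gives negative curvature.

Hence $\Sigma=sI$, and all rows have squared norm $b(s)$. Together with $rs=Kb(s)$, this gives $m(U)=0$ and proves the first claim.

**Part 2.** In this part, $U$ is any matrix with $m(U)$ small and nonzero. After an orthogonal transformation on the right, $U^\top U$ is diagonal. Define

$$x_j=\lambda\Big(\sum_iU_{ij}^2-\alpha\Big),\qquad y_i=(1-\lambda)\Big(\beta-\sum_jU_{ij}^2\Big).$$

Then

$$\|\nabla\mathcal E\|^2=16\sum_{i,j}U_{ij}^2(x_j-y_i)^2,\qquad\sum_j\frac{x_j}{\lambda}+\sum_i\frac{y_i}{1-\lambda}=0 .$$

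Let $\rho$ be the largest of the $K+r$ numbers $x_j,y_i$. The second identity gives $\rho\asymp\|m(U)\|$. Some open interval in $(0,\rho)$ of length at least $\rho/(K+r)$ contains none of these numbers. Let $\mathcal J$ and $\mathcal I$ index the $x_j$ and $y_i$ above that interval. Subtracting row sums from column sums gives

$$\sum_{i\notin\mathcal I,\,j\in\mathcal J}U_{ij}^2-\sum_{i\in\mathcal I,\,j\notin\mathcal J}U_{ij}^2=\big(\alpha|\mathcal J|-\beta|\mathcal I|\big)+\Big(\sum_{j\in\mathcal J}\frac{x_j}\lambda+\sum_{i\in\mathcal I}\frac{y_i}{1-\lambda}\Big).$$

The first bracket takes finitely many values, and the second is of exact order $\rho$. For small $\rho$, the right side thus has modulus $\gtrsim\rho$. Every pair $(i,j)$ on the left has $|x_j-y_i|\gtrsim\rho$. Therefore $\|\nabla\mathcal E\|^2\gtrsim\rho^3\asymp\|m(U)\|^3$, which is the second claim.

**Part 3.** Let $m(U)=0$ again, and write $m(U+Z)=dm[Z]+m_2(Z)$ with $m_2$ quadratic. The Hessian of $\mathcal E$ has kernel $\ker dm$. On it,

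$$Q_{\mathcal E}(Z)=\min_\eta\|m_2(Z)+dm[\eta]\|^2=\|\mu(Z)\|^2,$$

where $\mu(Z)$ is the projection of $m_2(Z)$ onto $(\operatorname{range}dm)^\perp$.

Join $i$ and $j$ if $\langle u_i,u_j\rangle\ne0$. Let $\mathcal I_a$ be the connected components, and let $V_a$ be the span of the rows in $\mathcal I_a$. The spaces $V_a$ decompose $\mathbb R^r$ orthogonally, and $U$ is block diagonal with blocks $U_a$. From $U_a^\top U_a=\alpha I$ we get $\beta|\mathcal I_a|=\alpha\dim V_a$. Since $\alpha>\beta$, each $U_a^\top$ has a nontrivial kernel.

A vector $(X/\sqrt\lambda,\ w/\sqrt{1-\lambda})$ with $X$ symmetric is orthogonal to the range of $dm$ exactly when $Xu_i=-w_iu_i$ for all $i$. Equivalently, there are numbers $\tau_a$ with $w_i=\tau_a$ on $\mathcal I_a$ and $X=-\tau_aI$ on $V_a$. Let $Z_{ab}$ be the block of $Z$ with rows in $\mathcal I_a$ and columns in $V_b$. The inner product of such a vector with $m_2(Z)$ is

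$$\sum_{a<b}(\tau_a-\tau_b)\,\Delta_{ab}(Z),\qquad\Delta_{ab}(Z)=\|Z_{ab}\|^2-\|Z_{ba}\|^2 . \tag{4}$$

In particular, $\mu(Z)$ is a linear function of the numbers $\Delta_{ab}(Z)$.

Now let $Z\in\ker dm$ with $Q_{\mathcal E}(Z)>0$. The matrix $\Omega=U^\top Z/\alpha$ is skew, so $U\Omega$ lies in the kernel of the differential of $U\mapsto UU^\top$. By (Q1) we may subtract $U\Omega$ from $Z$ and assume that $U^\top Z=0$. Let $(\tau_a)$ represent $\mu(Z)$. Then (4) equals $Q_{\mathcal E}(Z)>0$, so some ordered pair $(a,b)$ has $\tau_a>\tau_b$ and $\Delta_{ab}(Z)>0$.

Let $\mathcal Y$ be the space of matrices $Y$ that are supported on the blocks $(a,b)$ and $(b,a)$ and satisfy $U^\top Y=0$. It is contained in $\ker dm$, and it contains the restriction $Z^\circ$ of $Z$ to these blocks. The quadratic form $\Delta_{ab}$ is positive at $Z^\circ$. It also takes negative values on $\mathcal Y$, because $U_b^\top$ has a kernel. Hence there is $Y\in\mathcal Y$ that is $\Delta_{ab}$-orthogonal to $Z^\circ$ and has $\Delta_{ab}(Y)<0$. For this choice, $\mu(Z+tY)=\mu(Z)+t^2\mu(Y)$, and

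$$Q_{\mathcal E}(Z+tY)=Q_{\mathcal E}(Z)+2t^2(\tau_a-\tau_b)\Delta_{ab}(Y)+O(t^4).$$

The coefficient of $t^2$ is negative, which proves the third claim. ∎

### A.5 Second-order critical points of the network

**Lemma A.3. (Local structure)** *Let $q=(W,v)$ be a second-order critical point of $\mathcal L$ with Hessian kernel $E$. Put $r=\operatorname{rank}C(q)$ and $\mathcal T=\{(SW,0):S\in\mathbb R^{K\times K}\}$. Then:*

1. *$C(q)$ is a second-order critical point of $\ell_r$.*
2. *$(\mathcal L-\mathcal L(q))_+^{3/4}\lesssim\|\nabla\mathcal L\|$ near $q$.*
3. *$E+\mathcal T=\mathbb R^p$.*
4. *The quartic form of $\mathcal L$ at $q$ is defined and unstable.*

*Proof.* We have $\mathcal L(P\cdot q)=\ell_r(PC(q)P^\top)$, and $P\mapsto PC(q)P^\top$ is a submersion onto $\mathcal M_r$. This gives the first claim. The second follows from Lemma A.2, (3) and (1).

For $\theta$ near $q$, let $\pi(\theta)\in\mathcal M_r$ be the top spectral part of $C(\theta)$. Write

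$$\mathcal L=\ell_r\circ\pi-B .$$

The function $B$ is smooth. It is nonnegative by Lemma A.1, and it vanishes on the orbit of $q$. The differential $d\pi$ maps $\mathcal T$ onto the tangent space of $\mathcal M_r$. So $\pi$ is a submersion, and $\mathcal T+\ker d\pi=\mathbb R^p$.

The form $\nabla^2B(q)$ is positive semidefinite and vanishes on $\mathcal T$. On $\ker d\pi$ it equals $-\nabla^2\mathcal L(q)\preceq0$, so it vanishes there too. The null vectors of a positive semidefinite form make up a subspace, and hence $\nabla^2B(q)=0$. It follows that

$$E=d\pi^{-1}(\ker\nabla^2\ell_r)\supset\ker d\pi,$$

which gives the third claim.

Since $B\ge0$, its cubic term vanishes as well. Thus $B(q+\xi)=B_4(\xi)+O(\|\xi\|^5)$ with $B_4\ge0$. By Lemma A.1, $B(\theta)$ is comparable to the sum of the $K-r$ smallest eigenvalues of $C(\theta)$. Each eigenvalue of $PCP^\top$ is at most $\|P\|_2^2$ times the corresponding eigenvalue of $C$. So there is a constant $c$ with $B(P\cdot\theta)\le cB(\theta)$ for $P$ near $I$ and $\theta$ near $q$. Take $P=I+\epsilon S$ and $\theta=q+\epsilon\xi$, divide by $\epsilon^4$, and let $\epsilon\to0$. This yields

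$$0\le B_4(\xi+\tau)\le c\,B_4(\xi)\qquad\text{for all }\tau\in\mathcal T.$$

A bounded polynomial is constant, so $B_4(\xi+\tau)=B_4(\xi)$.

By (Q1), the quartic form of $\mathcal L$ is defined and equals $Q_{\ell_r}(d\pi\,\xi)-B_4(\xi)$. If it is positive at $\xi$, then $Q_{\ell_r}(d\pi\,\xi)>0$. Lemma A.2 gives a direction of negative curvature for $Q_{\ell_r}$ at $d\pi\,\xi$. Lift this direction to some $\tau\in\mathcal T$. Then $\tau\in E$ and $B_4$ is constant along $\tau$. So $\tau$ is a direction of negative curvature for $Q_{\mathcal L}$ at $\xi$. ∎

### A.6 Slowly converging trajectories

We use the following *covering argument* several times. Any family of open sets in a Euclidean space has a countable subfamily with the same union. Finite-time flow maps are diffeomorphisms onto their images. So the trajectories that meet one of countably many null sets at an integer time start in a null set.

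**Lemma A.4. (Slow convergence is exceptional)** *Let $F$ be a function and $g$ a Riemannian metric on an open subset of $\mathbb R^n$, both of class $C^{10}$, and let $X=-g^{-1}\nabla F$. Let $\mathcal D$ be the set of points $q$ at which the derivatives of $F$ of orders one to three vanish and the quartic Taylor term $Q_q$ is unstable. Consider the nonconstant solutions of $\dot y=X(y)$ that converge to some $q\in\mathcal D$ and satisfy*

$$\liminf_{t\to\infty}\frac{F(y(t))-F(q)}{\|y(t)-q\|^4}>0 . \tag{5}$$

*Their initial points form a null set.*

*Proof.* **Part 1: the rescaled trajectory converges.** Take such a solution and put $\xi=y-q$. In this part we use linear coordinates with $g(q)=I$. Then $\dot\xi=-\nabla Q_q(\xi)+O(\|\xi\|^4)$. By Euler's identity and (5), for large $t$,

$$-\frac d{dt}\|\xi\|^2=8Q_q(\xi)+O(\|\xi\|^5)\asymp\|\xi\|^4 .$$

Hence $\|\xi(t)\|\asymp t^{-1/2}$. Put $s=\log t$, $\epsilon=t^{-1/2}$ and $\zeta=\xi/\epsilon$. Then $\|\zeta\|\asymp1$. With primes denoting derivatives in $s$,

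$$\zeta'=\tfrac12\zeta+\epsilon^{-3}X(q+\epsilon\zeta)=-\nabla\Phi(\zeta)+O(\epsilon),\qquad\epsilon'=-\tfrac12\epsilon, \tag{6}$$

where $\Phi(\zeta)=Q_q(\zeta)-\|\zeta\|^2/4$.

For a large constant $c$, the polynomial $V=\Phi(\zeta)+c\epsilon^2$ satisfies $-V'\gtrsim(\|\nabla\Phi\|+\epsilon)^2$ along the solution. Both $\|\nabla V\|$ and $\|(\zeta',\epsilon')\|$ are $O(\|\nabla\Phi\|+\epsilon)$. By Lemma D.1, $\zeta$ converges to some $\bar\zeta\ne0$. Equation (6) then forces $\nabla\Phi(\bar\zeta)=0$. Euler's identity gives $Q_q(\bar\zeta)=\|\bar\zeta\|^2/8>0$, so $\nabla^2Q_q(\bar\zeta)$ has a negative eigenvalue.

**Part 2: the possible limits lie in a submanifold.** Fix a pair $(\bar\zeta,\bar q)$ that arises in this way. Let

$$\mathcal V=\{u:\nabla^4F(\bar q)[u,\cdot,\cdot,\cdot]=0\},\qquad k=\dim\mathcal V .$$

The map $q\mapsto\nabla^3F(q)$ vanishes on $\mathcal D$, and its differential at $\bar q$ has kernel $\mathcal V$. Choose $n-k$ of its components with independent differentials. Near $\bar q$, their common zero set is a $k$-dimensional $C^7$ manifold $\mathcal N$ that contains all nearby points of $\mathcal D$.

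**Part 3: a dimension count.** On the variables $(\zeta,\epsilon,q)\in\mathbb R^n\times\mathbb R\times\mathcal N$, consider the $C^2$ system

$$\zeta'=\tfrac12\zeta+\tfrac12\int_0^1(1-u)^2\,D^3X(q+u\epsilon\zeta)[\zeta,\zeta,\zeta]\,du,\qquad\epsilon'=-\tfrac12\epsilon,\qquad q'=0 .$$

By Taylor's formula, it agrees with (6) whenever $q\in\mathcal D$. Its linearization at the equilibrium $(\bar\zeta,0,\bar q)$ is block triangular, with diagonal blocks

$$\tfrac12I-g(\bar q)^{-1}\nabla^2Q_{\bar q}(\bar\zeta),\qquad-\tfrac12,\qquad0 .$$

The matrix $\nabla^2Q_{\bar q}(\bar\zeta)$ annihilates $\mathcal V$ and has a negative eigenvalue. By Sylvester's law of inertia, the first block has at least $k+1$ positive eigenvalues. The center-stable manifold of Lemma D.2 thus has dimension at most $(n+1+k)-(k+1)=n$.

The functional $d\epsilon$ vanishes on the unstable subspace, so it does not vanish on the center-stable subspace. After shrinking the manifold, each slice $\{\epsilon=j^{-1/2}\}$ with $j\in\mathbb N$ is therefore a $C^1$ manifold of dimension at most $n-1$. Its image under $(\zeta,\epsilon,q)\mapsto q+\epsilon\zeta$ is a null subset of $\mathbb R^n$.

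Consider any solution whose limiting pair is close enough to $(\bar\zeta,\bar q)$. After rescaling, it eventually stays near the equilibrium and hence lies in the center-stable manifold. So $y(j)$ belongs to one of these null sets for large $j$. The covering argument, applied to the pairs $(\bar\zeta,\bar q)$, completes the proof. ∎

### A.7 Proof of Theorem 4.3

By Theorem 4.1, every trajectory converges. At a critical point whose Hessian has a negative eigenvalue, the center-stable manifold has positive codimension. By Lemma D.2 and the covering argument, $\theta_\infty$ is therefore a second-order critical point for almost every $\theta_0$. Lemmas A.3 and A.2 now give the second claim.

Let $\mathcal C_n$ be the set of second-order critical points whose Hessian kernel has dimension $n$, and fix $\theta_*=(W_*,v_*)\in\mathcal C_n$. Lemma D.3 gives $C^{11}$ coordinates $(y,z)$, with $y\in\mathbb R^n$, on a product neighborhood $\mathcal U$ of $\theta_*$, in which

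$$\dot y=X(y),\qquad\dot z=\Lambda(y,z)z .$$

Shrink $\mathcal U$ so that $\Lambda$ is invertible and $z$ decays exponentially along trajectories that stay in $\mathcal U$. The field $\nabla\mathcal L$ is tangent to $\mathcal W=\{z=0\}$. So $X$ is the negative gradient of $F=\mathcal L|_{\mathcal W}$ in the induced metric.

**Part 1: $\mathcal Z\cap\mathcal W$ is null in $\mathcal W$.** By Lemma A.3(3), there is a space $\mathcal S$ of matrices that $S\mapsto(SW_*,0)$ maps isomorphically onto a complement of the tangent space of $\mathcal W$ at $\theta_*$. The map

$$\mathcal S\times\mathcal W\to\mathbb R^p,\qquad(S,\theta)\mapsto(I+S)\cdot\theta$$

is then a diffeomorphism near $(0,\theta_*)$. By invariance, the preimage of $\mathcal Z$ is locally the product of a ball in $\mathcal S$ with $\mathcal Z\cap\mathcal W$. After shrinking $\mathcal U$ once more, the claim follows from Fubini's theorem. For $n=0$ it says that $\theta_*\notin\mathcal Z$.

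**Part 2: the center coordinate is almost surely constant.** Consider a trajectory that stays in $\mathcal U$ and converges to some $q\in\mathcal C_n\cap\mathcal U$. Then $q\in\mathcal W$. The linearization at $q$ has diagonal blocks $DX(q)$ and $\Lambda(q)$, and its kernel has dimension $n$. So the tangent space of $\mathcal W$ at $q$ is the Hessian kernel at $q$. By Lemma A.3(4) and (Q2), $q$ belongs to the set $\mathcal D$ of Lemma A.4.

The curve $(y(t),0)$ is itself a gradient flow trajectory that converges to $q$. Suppose it is not constant. Then $F(y(t))>F(q)$, and Lemma A.3(2) gives, for large $t$,

$$-\frac d{dt}\big(F(y)-F(q)\big)^{1/4}\gtrsim\|\dot y\| .$$

Integrating from $t$ to infinity yields (5). By Lemma A.4, $y(0)$ then lies in a null set.

**Part 3: conclusion.** If $y(t)$ is constant, then $q=(y(0),0)$ and the convergence is exponential. By Part 1, $q\in\mathcal Z$ only for a null set of values $y(0)$.

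Among the trajectories of Part 2, those that violate the first or third claim of the theorem therefore have $y(0)$ in a null set. By Fubini's theorem, they start in a null subset of $\mathcal U$. Cover each $\mathcal C_n$ by countably many such neighborhoods. A trajectory with limit in $\mathcal C_n$ stays in one of them from some integer time on. The covering argument finishes the proof. ∎

## B PROOFS FROM SECTION 6

### B.1 Proof of Lemma 6.3

We have $\ell(C)\ge\underline\lambda\|C-I\|^2$ and $\|G(C)\|^2\ge4\underline\lambda\,\ell(C)$. Since the loss decreases, the first inequality gives $C(t)\succeq cI$ for all $t$. By (1),

$$\|W\|_2\,\|\nabla\mathcal L\|\ge4c\sqrt{\underline\lambda\,\mathcal L}. \tag{7}$$

We may assume $\mathcal L>0$. Put $R(t)=\|W_0\|_2+\int_0^t\|\dot\theta\|$, so that $R(t)\ge\|W(t)\|_2$. Then

$$-\frac d{dt}\sqrt{\mathcal L}\ge2c\sqrt{\underline\lambda}\;\frac{\dot R(t)}{R(t)},$$

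which integrates to $R(t)\le R$. Inserting this bound into (7) gives $\dot{\mathcal L}\le-16\underline\lambda c^2\mathcal L/R^2$. ∎

### B.2 Proof of Theorem 6.4

By Theorem 4.4, we may fix $\theta_0$ with $\theta(t)\to\theta_\infty$ and $\mathcal L(\theta_\infty)=0$.

**Part 1.** On a small ball around $\theta_\infty$, the Hessian is bounded and $a\mathcal L\le\|\nabla\mathcal L\|^2\le b\mathcal L$ for some $a,b>0$. The lower bound is (7). For a small step size $\eta$, a step inside this ball multiplies the loss by at most $1-\eta a/2$ and has length at most $\eta\sqrt{b\mathcal L}$. Starting from loss $\delta$, the total length is then at most $4\sqrt{b\delta}/a$.

So there is a neighborhood of $\theta_\infty$, independent of $\eta$, from which the iterates stay in the ball and converge linearly. The flow enters this neighborhood in finite time. By the convergence of Euler's method, so does gradient descent when $\eta$ is small.

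**Part 2.** By the uniform law of large numbers, $\widehat{\mathcal L}_N$ and its gradient almost surely converge locally uniformly to $\mathcal L$ and its gradient. So the empirical trajectory at any fixed time $T$ converges to $\theta(T)$. Choose $T$ with $\mathcal L(T)<\underline\lambda/4$. For large $N$, Lemma 6.3 applies to the empirical flow from time $T$ on, with $c=1/2$. It gives convergence to zero empirical loss, and

$$\limsup_{N\to\infty}\|\hat\theta_N-\theta(T)\|\le\|W(T)\|_2\Big(e^{\sqrt{\mathcal L(T)/\underline\lambda}}-1\Big).$$

Letting $T\to\infty$ shows that $\hat\theta_N\to\theta_\infty$.

**Part 3.** Let $\widehat C_N$ be the empirical cross-moment matrix. Since $\widehat C_N(\hat\theta_N)=I$,

$$N\mathcal L(\hat\theta_N)=\big\|\sqrt N\,(\widehat C_N-C)(\hat\theta_N)\big\|_\lambda^2 .$$

On a ball around $\theta_\infty$, the functions averaged in $\widehat C_N$ are uniformly Lipschitz in $\theta$, so they form a Donsker class. Replacing $\hat\theta_N$ by $\theta_\infty$ therefore changes the matrix inside the norm by a term that tends to zero in probability (van der Vaart, 1998, Example 19.7 and Lemma 19.24). The central limit theorem gives the claim. ∎

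## C PROOFS FROM SECTION 7

Both constructions use one observation. Suppose that near a point $(W_*,0)$ the loss has the form $\text{const}+\delta^2\chi(W,\delta)$, where $\delta$ is a scalar weight and $\chi$ is smooth and positive. Then

$$\dot\delta=-(2\chi+O(\delta))\,\delta,\qquad\dot W=O(\delta^2).$$

Every trajectory that starts close enough to $(W_*,0)$ stays close and converges to $\{\delta=0\}$.

### C.1 Proof of Theorem 7.1

Sufficiency is Theorem 4.4. Suppose the pairs are not semidefinite. Approximate by polynomials an embedding with zero loss and a function $\psi$ with $\mathbb E[\psi(x)\psi(x^+)]<0$. This gives a polynomial map $h_0:\mathbb R^d\to\mathbb R^{K+1}$ whose cross-moment matrix $\Gamma_0$ has a positive definite leading $K\times K$ block and a negative last diagonal entry.

Take the backbone $h(x;\delta)=\delta\,h_0(x)$. It can attain zero loss for every $\delta\ne0$, and

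$$\mathcal L=K-2\delta^2\operatorname{tr}(W\Gamma_0W^\top)+\delta^4\|W\Gamma_0W^\top\|_\lambda^2 .$$

The observation applies at any $W_*$ with $\operatorname{tr}(W_*\Gamma_0W_*^\top)<0$. ∎

### C.2 Proof of Lemma 7.2

Let $x=(a,b,\nu)$ and $x^+=(a,b,\nu')$, where $a,b,\nu,\nu'$ are independent uniform signs. Take

$$h(x;v)=\big(a+v\nu,\ \delta^2b\big),\qquad\delta=v-\sqrt\lambda .$$

At $v=0$ and $W=I$, the normalized cross-correlation matrix is the identity.

Now let the first column of $W$ be positive. Every entry of the normalized matrix equals $\rho=1/(1+v^2)$ plus $\delta^4$ times a smooth function. The normalized loss is therefore

$$2(1-\rho)^2+2\lambda\rho^2+\delta^4\cdot(\text{smooth}).$$

The sum of the first two terms has a nondegenerate minimum at $v=\sqrt\lambda$, with value $2\lambda/(1+\lambda)$. The observation applies, and the limiting embedding has rank one. ∎

## D TECHNICAL RESULTS

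**Lemma D.1. (Łojasiewicz, 1963; Absil et al., 2005, Theorem 2.2)** *Let $V$ be real analytic. Near every point $q$, there is an exponent $\sigma\in(0,1)$ with $|V-V(q)|^\sigma\lesssim\|\nabla V\|$. If $V$ is analytic on all of $\mathbb R^n$, then a bounded $C^1$ curve $z(s)$ converges whenever, for some $c>0$ and all large $s$,*

$$\frac d{ds}V(z)<0\qquad\text{and}\qquad\frac d{ds}V(z)\le-c\,\|\nabla V(z)\|\,\|z'\| .$$

**Lemma D.2. (Center-stable manifold; Shub, 1987, Theorem III.7, applied to the time-one map)** *Through every equilibrium of a $C^2$ vector field passes a $C^1$ manifold that is tangent to the sum of the generalized eigenspaces with nonpositive real part. It contains every forward trajectory that stays in a sufficiently small neighborhood of the equilibrium.*

**Lemma D.3. (Reduction theorem; Shilnikov et al., 1998, Section 5.1)** *Suppose the linearization of a $C^\infty$ vector field at an equilibrium has $n$ eigenvalues on the imaginary axis and all others in the open left half-plane. For every finite $k$, there are local $C^k$ coordinates $(y,z)$ centered at the equilibrium, with $y\in\mathbb R^n$, in which*

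$$\dot y=X(y),\qquad\dot z=\Lambda(y,z)z .$$

*Here $\Lambda$ is continuous, the eigenvalues of $\Lambda(0,0)$ have negative real part, and $\{z=0\}$ is tangent to the center subspace.*
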